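# The worst-case complexity of gap and penalty merit functions in an SQP method for non-strictly monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential quadratic programming (SQP) methods for variational inequalities measure progress by a gap function with linearized constraints, since no objective function is available. For a convex program, this function competes with the classical $\ell_1$ penalty function. We ask whether the choice between them affects the number of iterations, and whether a third choice could do better.

We study the exact-Jacobian SQP direction of Patriksson's method, assuming a bounded ground set, Slater's condition, and bounded, Lipschitz continuous derivatives. An exact or Armijo line search in the gap function, with a scaling parameter of order at least $1/\varepsilon$, solves every monotone problem to accuracy $\varepsilon$ in $O(\varepsilon^{-1})$ iterations. No choice of step lengths improves this order, even for convex programs with one quadratic constraint. The same line searches in the $\ell_1$ penalty function can need $\Omega(\varepsilon^{-2})$ iterations on such programs. For a large enough penalty parameter, this is the exact worst-case order when the constraints are quadratic, and $O(\varepsilon^{-11/5})$ holds in general. All constants are independent of the dimension.

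**Keywords:** Variational inequalities, gap function, exact penalty function, sequential quadratic programming, worst-case complexity.

## 1 Introduction

Let $X\subset\Re^n$ be convex and compact, and let $G:=\{x\mid g_i(x)\le0,\ i=1,\dots,m\}$, where the functions $g_i$ are convex and in $C^2$. We seek a point $x^*\in X\cap G$ such that

$$F(x^*)^{\mathrm T}(z-x^*)\ge0,\qquad \forall z\in X\cap G,\tag{1}$$

where $F$ is in $C^1$ near $X$ and monotone on $X$. If $F=\nabla f$, we call (1) a *convex program* and denote its optimal value by $f^*$.

Fix $M\ge10$. All problems in this paper satisfy the following conditions in the Euclidean norm; the dimension $n$ is unrestricted.

* We have $m\le M$ and $\operatorname{diam}X\le M$, and some $\bar x\in X$ has $g_i(\bar x)\le-1/M$ for all $i$.
* On $X$, the quantities $\|F\|$, $\|\nabla F\|$, $|g_i|$ and $\|\nabla^2g_i\|$ are at most $M$, and $\nabla F$ and $\nabla^2g_i$ are Lipschitz continuous with modulus $M$.

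Write

$$L(x,p):=F(x)+\nabla g(x)^{\mathrm T}p,\qquad H(x,p):=\nabla_xL(x,p),$$

$$T(x):=\{z\mid g(x)+\nabla g(x)(z-x)\le0\}\supseteq G.$$

Given $x\in X$ and a multiplier estimate $p\ge0$, the SQP direction is $d:=y-x$, where $y\in X\cap T(x)$ satisfies

$$[F(x)+H(x,p)(y-x)]^{\mathrm T}(z-y)\ge0,\qquad\forall z\in X\cap T(x).\tag{2}$$

For a convex program, the classical step length is found by a line search in the penalty function of Han [Han77],

$$f_r(x):=f(x)+rv(x),\qquad v(x):=\sum_{i=1}^m\max\{0,g_i(x)\}.$$

For the problem (1), Taji and Fukushima [TaF95, TaF96] and Patriksson [Pat00] replace $f$ by the gap function

$$\psi_\alpha(x):=\max_{z\in X\cap T(x)}\Big\{F(x)^{\mathrm T}(x-z)-\frac1{2\alpha}\|z-x\|^2\Big\},\qquad 0<\alpha\le\infty,\tag{3}$$

and search in $\psi_{\alpha,r}:=\psi_\alpha+rv$. In the SQP methods of [TaF95, Pat00], the estimate $p$ is taken from the set $P(x)$ of Lagrange multipliers for the linearized constraints in (3). We do the same.

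The gap function was introduced as a substitute for a missing objective. However, as [Pat00, Section 5.2] observes, the resulting method also applies to convex programs. There, two merit functions are available along the same direction. *Is anything gained by using the gap function when an objective exists, and could another merit function gain more?*

The table gives our answer for convex programs with quadratic constraints. It lists the worst-case number of iterations needed to reach $f_r(x)-f^*\le\varepsilon$, for a fixed, sufficiently large $r$ and $4M^2/\varepsilon\le\alpha\le\infty$.

| Step length | Iterations | Theorems |
|---|---|---|
| Exact or Armijo search in the gap function | $\Theta(\varepsilon^{-1})$ | 4.2, 5.1 |
| Best choice, given full knowledge of the problem | $\Theta(\varepsilon^{-1})$ | 4.2, 5.1 |
| Exact or Armijo search in $f_r$ | $\Theta(\varepsilon^{-2})$ | 4.4, 5.2 |

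Thus the gap function is of optimal order, while the penalty function squares the iteration count. The upper bound for the gap function holds for all monotone problems (1) under our standing conditions. If $\psi_\alpha$ is replaced by its positive part, it also controls the constraint violation for every $r>0$.

Marcotte and Dussault [MaD87] showed that, for $m=0$, the Newton direction yields descent in $\psi_\infty$ under monotonicity alone. Marcotte and Zhu [MaZ95] worked with the scaled gap function, and [TaF95, Pat00] treated linearized constraints. These papers concern asymptotic and local convergence. We know of no earlier global rate for their Newton methods on merely monotone problems, nor of a comparison of the two merit functions by complexity.

Global rates are known in other settings. Hanzely, Abdukhakimov and Takáč [HAT24] analyze damped Newton steps for unconstrained problems, with smoothness measured in the local Hessian norm. Curtis, O'Neill and Robinson [COR22] analyze SQP for equality constraints, with suitably positive definite Hessian approximations. Wu, Luo and Ouyang [WLO26] give first-order methods for (1) that use $O(\varepsilon^{-1})$ evaluations of $F$. For $m=0$, faster second-order rates are obtained by regularizing the subproblem [MoS12] or, for convex programs, by contracting its domain [DoN20]. Our optimality statement concerns the unmodified subproblem (2).

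Section 2 collects the properties of the merit functions. Section 3 proves the basic descent estimate and states the algorithm. Upper bounds follow in Section 4 and lower bounds in Section 5, after which we make some final remarks.

## 2 The merit functions

From now on, $\varepsilon\in(0,1]$, $r>0$ and

$$4M^2/\varepsilon\le\alpha\le\infty.\tag{4}$$

The letters $c$ and $C$ denote positive constants that depend only on $M$, $r$ and the line search parameters, and that may change from line to line. We also use the truncated merit function

$$\psi^+_{\alpha,r}(x):=\max\{0,\psi_\alpha(x)\}+rv(x),$$

which agrees with $\psi_{\alpha,r}$ on $X\cap G$.

By convexity, $\bar x$ satisfies the linearized constraints strictly at every $x\in X$. Hence (2) has a solution $y=x+d$, and every solution has a multiplier $\lambda\ge0$ with

$$[L(x,\lambda)+H(x,p)d]^{\mathrm T}(z-y)\ge0\quad\forall z\in X,\qquad\lambda^{\mathrm T}[g(x)+\nabla g(x)d]=0.\tag{5}$$

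Monotonicity and convexity imply that $H(x,p)$ is positive semidefinite on the subspace parallel to $X$. We denote the Lagrangean of (3) by

$$E(x,p;z):=L(x,p)^{\mathrm T}(x-z)-p^{\mathrm T}g(x)-\frac1{2\alpha}\|z-x\|^2 .$$

**Proposition 2.1** (Duality and bounded multipliers). *Let $x\in X$.*

(a) *For $p\ge0$ we have $\psi_\alpha(x)\le\max_{z\in X}E(x,p;z)$, with equality exactly on the nonempty set $P(x)$.*

(b) *If $p\in P(x)$ and $\lambda$ satisfies (5), then $\|p\|_1\le2M^3$ and $\|\lambda\|_1\le4M^7$.*

(c) *The function $\psi_\alpha$ is continuous on $X$.*

*Proof.* Part (a) is Lagrangean duality under Slater's condition.

For (b) we argue as in [Pat00, Lemma 4.1]. Put $e:=F(x)+H(x,p)d$ and take $z=\bar x$ in (5). Then

$$0\le e^{\mathrm T}(\bar x-y)+\lambda^{\mathrm T}[g(x)+\nabla g(x)(\bar x-x)]\le M\|e\|-\|\lambda\|_1/M,$$

so $\|\lambda\|_1\le M^2\|e\|$. The same argument applies to (3), with $e=F(x)+(w-x)/\alpha$ for a maximizer $w$, and gives $\|p\|_1\le2M^3$. Hence $\|H(x,p)\|\le3M^4$, and $\|e\|\le4M^5$ in the first case.

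By (a) and (b), $\psi_\alpha$ is a min–max of a continuous function over fixed compact sets, which proves (c). □

**Proposition 2.2** (The gap function as a measure of accuracy). *Let $x\in X$.*

(a) *We have $\psi_\infty(x)-\varepsilon/8\le\psi_\alpha(x)\le\psi_\infty(x)$.*

(b) *If $\psi^+_{\infty,r}(x)\le\varepsilon$, then $v(x)\le\varepsilon/r$ and $F(x)^{\mathrm T}(x-z)\le\varepsilon$ for all $z\in X\cap G$.*

(c) *For a convex program, $f_r(x)-f^*\le\psi_{\infty,r}(x)\le\psi^+_{\infty,r}(x)$.*

(d) *If $\lambda^*$ is a Lagrange multiplier for (1), then $\psi_{\infty,r}(x)\ge(r-\|\lambda^*\|_\infty)v(x)$.*

*Proof.* Part (a) follows from (4), and (b) from $G\subseteq T(x)$. The same inclusion gives $\psi_\infty(x)\ge F(x)^{\mathrm T}(x-x^*)$. For a convex program the right-hand side is at least $f(x)-f^*$, which proves (c). In general, monotonicity, the Karush–Kuhn–Tucker conditions and convexity give

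$$F(x)^{\mathrm T}(x-x^*)\ge F(x^*)^{\mathrm T}(x-x^*)\ge-\lambda^{*\mathrm T}\nabla g(x^*)(x-x^*)\ge-\lambda^{*\mathrm T}g(x),$$

which proves (d). □

**Example 2.3** (The role of the truncation). Let $X=[-1,1]$, $F\equiv-1$ and $g(x)=x$. At an infeasible point $x>0$ we have $\psi_\alpha(x)=-x-x^2/(2\alpha)<0$. For $r<1$, the function $\psi_{\alpha,r}$ is therefore smaller there than at the solution.

The algorithm of [Pat00, Table 1] takes only null steps from such a point, since its threshold is a positive multiple of $x^2/\alpha$. Hence [Pat00, Theorem 4.3] fails as stated, and we do not use it. The truncation restores the intended freedom in choosing $r>0$. □

## 3 A descent algorithm

The directional derivative of the gap function along $d$ is estimated in [MaD87, TaF95, Pat00]. A rate requires an estimate for steps of finite length, uniformly in $\alpha$. We obtain one by moving the multiplier along with the point, which avoids differentiating $\psi_\alpha$.

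**Proposition 3.1** (Descent properties). *Let $x\in X$ and $p\in P(x)$, and let $x+d$ solve (2). For every $\ell\in[0,1]$,*

$$\psi_\alpha(x+\ell d)\le(1-\ell)\psi_\alpha(x)+\ell M^2/(2\alpha)+C\ell^2,\tag{6}$$

$$v(x+\ell d)\le(1-\ell)v(x)+C\ell^2.\tag{7}$$

*Proof.* Since $\nabla g(x)d\le-g(x)$, we have $g_i(x+\ell d)\le(1-\ell)g_i(x)+C\ell^2$. This proves (7).

Let $y=x+d$ and $H=H(x,p)$, and take $\lambda$ from (5). Put

$$x_\ell:=x+\ell d,\qquad p_\ell:=(1-\ell)p+\ell\lambda,\qquad\pi:=L(x,\lambda)+Hd.$$

Taylor's theorem and Proposition 2.1(b) give

$$L(x_\ell,p_\ell)=(1-\ell)L(x,p)+\ell\pi+e,\qquad\|e\|\le C\ell^2.$$

We apply the identity

$$[(1-\ell)a+\ell b]^{\mathrm T}[(1-\ell)a'+\ell b']=(1-\ell)a^{\mathrm T}a'+\ell b^{\mathrm T}b'-\ell(1-\ell)(b-a)^{\mathrm T}(b'-a')$$

to each of the three terms of $E(x_\ell,p_\ell;z)$, where $z\in X$.

First, $x_\ell-z=(1-\ell)(x-z)+\ell(y-z)$, while $\pi^{\mathrm T}(y-z)\le0$ by (5), and $d^{\mathrm T}Hd\ge0$. Therefore

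$$L(x_\ell,p_\ell)^{\mathrm T}(x_\ell-z)\le(1-\ell)L(x,p)^{\mathrm T}(x-z)-\ell(1-\ell)(\lambda-p)^{\mathrm T}\nabla g(x)d+C\ell^2.$$

Second, convexity gives $g(x_\ell)\ge(1-\ell)g(x)+\ell[g(x)+\nabla g(x)d]$. By the complementarity condition in (5),

$$-p_\ell^{\mathrm T}g(x_\ell)\le-(1-\ell)p^{\mathrm T}g(x)+\ell(1-\ell)(\lambda-p)^{\mathrm T}\nabla g(x)d.$$

Third,

$$\|x_\ell-z\|^2\ge(1-\ell)\|x-z\|^2-\ell M^2.$$

When these estimates are combined, the terms in $\lambda-p$ cancel, and

$$E(x_\ell,p_\ell;z)\le(1-\ell)E(x,p;z)+\ell M^2/(2\alpha)+C\ell^2.$$

Maximizing over $z\in X$ and using Proposition 2.1(a) on both sides proves (6). □

Table 1 states the algorithm for a merit function $\theta$, which is one of $\psi^+_{\alpha,r}$, $\psi_{\alpha,r}$ and, for a convex program, $f_r$.

**Table 1: A descent algorithm**

---

0. (*Initialization*): Choose $x^0\in X$, $\beta\in(0,1)$ and $\eta\in(0,1/2]$. Set $k:=0$.

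1. (*Search direction*): Choose $p^k\in P(x^k)$. Let $y^k$ solve (2) at $(x^k,p^k)$, with multiplier $\lambda^k$, and set $d^k:=y^k-x^k$.

2. (*Predicted decrease*): For a gap function, set $\Delta_k:=\theta(x^k)$. For $\theta=f_r$, set $\Delta_k:=rv(x^k)-\nabla f(x^k)^{\mathrm T}d^k$.

3. (*Line search*): Either let $\ell_k$ minimize $\theta(x^k+\ell d^k)$ over $[0,1]$ (the exact rule), or let $\ell_k$ be the first of $1,\beta,\beta^2,\dots$ such that
$$\theta(x^k+\ell_kd^k)\le\theta(x^k)-\eta\ell_k\Delta_k$$
(the Armijo rule).

4. (*Update*): Set $x^{k+1}:=x^k+\ell_kd^k$. Stop if this point is accurate enough. Otherwise increase $k$ by one and return to Step 1.

---

**Remark 3.2** (Parameters). With $\alpha=\infty$ and $\theta=\psi^+_{\infty,r}$, the iteration uses no problem constants, and $r>0$ is arbitrary. The proofs below show that Step 3 is well defined until the stated accuracy is reached. □

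## 4 Complexity analysis

We begin with two elementary facts.

**Lemma 4.1** (Decrease and iteration count).

(a) *Suppose that $0<\Delta_k\le C_0$ and that*
$$\theta(x^k+\ell d^k)\le\theta(x^k)-\tfrac34\ell\Delta_k+C_0\ell^2,\qquad\ell\in[0,1].$$
*Then either rule reduces $\theta$ by at least $\eta\beta\Delta_k^2/(4C_0)$.*

(b) *If positive numbers satisfy $\delta_{k+1}\le\delta_k-c\delta_k^{1+\gamma}$ with $\gamma>0$, then $\delta_k^{-\gamma}\ge\gamma ck$.*

*Proof.* In (a), the Armijo test holds whenever $\ell\le\Delta_k/(4C_0)$. The Armijo step is therefore at least $\beta\Delta_k/(4C_0)$, and the exact rule reduces $\theta$ at least as much. In (b), convexity of $\delta\mapsto\delta^{-\gamma}$ gives $\delta_{k+1}^{-\gamma}\ge\delta_k^{-\gamma}+\gamma c$. □

**Theorem 4.2** (Complexity with the gap function). *Apply the algorithm to a monotone problem (1), with $\theta=\psi^+_{\alpha,r}$ or $\theta=\psi_{\alpha,r}$. Let $\theta_\infty$ be the same function with $\alpha=\infty$. Then $\theta_\infty(x^k)\le\varepsilon$ for some $k\le C/\varepsilon$. For a convex program, this iterate also satisfies $f_r(x^k)-f^*\le\varepsilon$.*

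*Proof.* Inequality (6) remains true when $\psi_\alpha$ is replaced by $\max\{0,\psi_\alpha\}$. With (7) and (4), both choices of $\theta$ therefore satisfy

$$\theta(x^k+\ell d^k)\le(1-\ell)\theta(x^k)+\ell\varepsilon/8+C\ell^2.$$

As long as $\theta_\infty(x^k)>\varepsilon$, Proposition 2.2(a) gives $\theta(x^k)>7\varepsilon/8$. Moreover, $\theta\le C$ on $X$. So Lemma 4.1(a) applies with $\Delta_k=\theta(x^k)$, and

$$\theta(x^{k+1})\le\theta(x^k)-c\,\theta(x^k)^2.$$

Lemma 4.1(b) gives the bound. The last assertion is Proposition 2.2(c). □

For the penalty function, the predicted decrease can be much smaller than the error. The next lemma bounds it from below.

**Lemma 4.3** (Predicted decrease in $f_r$). *Consider an iteration on a convex program, and drop the index $k$. Suppose that $r\ge\|\lambda\|_\infty$ and that $\delta:=f_r(x)-f^*>\varepsilon$. Then $\Delta\ge c\delta^{8/5}$. If all $g_i$ are quadratic, then $\Delta\ge c\delta^{3/2}$.*

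*Proof.* Write $H=H(x,p)$. By (5), $d$ minimizes

$$\nabla f(x)^{\mathrm T}h+\tfrac12h^{\mathrm T}Hh+\lambda^{\mathrm T}[g(x)+\nabla g(x)h]$$

over $h\in X-x$, and the minimum is at least $\nabla f(x)^{\mathrm T}d$.

Let $x+h\in X\cap T(x)$ and $s\in[0,1]$. Then $\lambda^{\mathrm T}[g(x)+s\nabla g(x)h]\le(1-s)rv(x)$. Comparing $d$ with $sh$ gives

$$\Delta\ge s\,[rv(x)-\nabla f(x)^{\mathrm T}h]-\tfrac12s^2h^{\mathrm T}Hh.\tag{8}$$

Put $\Gamma:=\psi_{\infty,r}(x)$, so that $\delta\le\Gamma\le C$. Taking $x+h$ to be a maximizer in the definition of $\psi_\infty(x)$, and $s$ a small multiple of $\Gamma$, we obtain

$$\Delta\ge c\Gamma^2.\tag{9}$$

Now take $h:=x^*-x$, and put $a:=rv(x)-\nabla f(x)^{\mathrm T}h$, so that $\delta\le a\le\Gamma$. For a function $\phi$, let

$$B_\phi:=\phi(x^*)-\phi(x)-\nabla\phi(x)^{\mathrm T}h.$$

Then $B_f=a-\delta\le a$. Proposition 2.1(a) gives $E(x,p;x^*)\le\psi_\infty(x)$, and together with $p^{\mathrm T}g(x^*)\le0$ this implies

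$$a+B_{p^{\mathrm T}g}\le\Gamma+\varepsilon/8.$$

Since $a>\varepsilon$, we conclude that $B_{p^{\mathrm T}g}\le\Gamma$.

Let $\phi$ be $f$ or $p^{\mathrm T}g$, and put $\kappa_\phi:=h^{\mathrm T}\nabla^2\phi(x)h\le C$. As in [DoN20, Lemma 1], convexity and Taylor's theorem give, for $s\in(0,1]$,

$$B_\phi\ge\frac{\phi(x+sh)-\phi(x)-s\nabla\phi(x)^{\mathrm T}h}{s}\ge\tfrac12s\kappa_\phi-Cs^2.$$

Hence $\kappa_\phi\le C\sqrt{B_\phi}$. If $\phi$ is quadratic, then $\kappa_\phi=2B_\phi$.

It follows that $h^{\mathrm T}Hh\le\bar\kappa$, where $\bar\kappa=C\sqrt\Gamma$ in general and $\bar\kappa=C(\sqrt a+\Gamma)$ for quadratic constraints. We may enlarge $C$ so that $\bar\kappa\ge a$. With $s=a/\bar\kappa$, inequality (8) becomes

$$\Delta\ge a^2/(2\bar\kappa).\tag{10}$$

In the general case, multiplying (9) by the fourth power of (10) gives $\Delta^5\ge ca^8$. In the quadratic case, use (10) if $\Gamma\le\sqrt a$ and (9) otherwise. Both give $\Delta\ge ca^{3/2}$. □

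**Theorem 4.4** (Complexity with the penalty function). *Apply the algorithm to a convex program with $\theta=f_r$. Suppose that $r\ge\sup_k\|\lambda^k\|_\infty$, which holds if $r\ge4M^7$. Then $f_r(x^k)-f^*\le\varepsilon$ for some $k\le C\varepsilon^{-11/5}$. If the constraints are quadratic, this happens for some $k\le C\varepsilon^{-2}$.*

*Proof.* By (7) and Taylor's theorem,

$$f_r(x^k+\ell d^k)\le f_r(x^k)-\ell\Delta_k+C\ell^2,$$

and $\Delta_k\le C$. While $\delta_k:=f_r(x^k)-f^*>\varepsilon$, Lemmas 4.1(a) and 4.3 give $\delta_{k+1}\le\delta_k-c\delta_k^{16/5}$. For quadratic constraints they give $\delta_{k+1}\le\delta_k-c\delta_k^3$. Now apply Lemma 4.1(b). □

## 5 Two lower bounds

In both constructions, $P(x^k)=\{0\}$ and $\lambda^k=0$ at every iteration considered. The bounds therefore also hold for the usual SQP multiplier estimate, in which $p^0=0$ and $p^{k+1}$ is a convex combination of $p^k$ and $\lambda^k$.

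### 5.1 Arbitrary step lengths

We adapt the sparsity argument used for the Frank–Wolfe method; see, e.g., [Jag13]. The additional point is to keep the curvature of the constraint out of the subproblem. The result covers line searches of any kind, and also the multi-dimensional searches suggested in [Pat00, Remark 4.4].

**Theorem 5.1** (No step length rule improves the order). *Suppose that $K:=\lfloor\min\{r,1\}/(4\varepsilon)\rfloor\ge1$. There are a convex program with one quadratic constraint and a point $x^0$ with the following property. If $y^k$ is computed as in Step 1, and $x^{k+1}$ is any point of $X$ in the affine hull of $x^0,y^0,\dots,y^k$, then*

$$v(x^k)>\varepsilon\quad\text{and}\quad f_r(x^k)-f^*>\varepsilon,\qquad k<K.$$

*Proof.* Put $N:=16K$, so that $N\le\alpha$. Let $x=(u,s)$, where $u$ ranges over the unit simplex in $\Re^N$ and $s\in[0,1]$. Define

$$f(x):=\sum_{i=1}^N\Big(\frac{u_i^3}6+\frac{i\,u_i}{N^3}\Big)+s,\qquad g(x):=\|u\|^2-\frac8N-s.$$

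The standing conditions hold, with Slater point $\bar x=(\mathbf 1/N,1)$. Start at $x^0=(e_1,0)$.

Consider a point $x=(u,0)$ with $u$ supported in $\{1,\dots,j\}$, where $j\le N/2$. At a point $(w,w_s)$, the linearized constraint reads

$$2u^{\mathrm T}w-\|u\|^2-8/N-w_s\le0.\tag{11}$$

We solve (3) and (2) without this constraint, and then verify that it holds strictly.

For (3), we minimize $\nabla f(x)^{\mathrm T}z+\|z-x\|^2/(2\alpha)$ over $z=(w,w_s)\in X$. Clearly $w_s=0$. Some index $l>j$ has $w_l\le2/N$, and the partial derivative with respect to $w_l$ is at most $3/N^2$. A coordinate with $w_i>0$ has the smallest partial derivative, so

$$u_i^2/2-u_i/N\le3/N^2,$$

and hence $u_i<4/N$. Thus $u^{\mathrm T}w<4/N$. So (11) is strict, and $P(x)=\{0\}$.

With $p=0$, the subproblem (2) minimizes the Taylor model of $f$. Again $w_s=0$, and the partial derivative with respect to $w_i$ is

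$$u_iw_i-u_i^2/2+i/N^3.$$

For $i>j$ this equals $i/N^3$, so $w_i=0$ for all $i>j+1$. For $i\le j$, comparison with the coordinate $j+1$ gives $u_iw_i\le u_i^2/2+1/N^2$. Summing, we obtain $2u^{\mathrm T}w\le\|u\|^2+1/N$. So (11) is strict again, and $\lambda=0$.

By induction, for $k<K$ we have $x^k=(u^k,0)$, where $u^k$ has at most $K$ nonzero coordinates. Therefore

$$v(x^k)\ge\frac1K-\frac8N=\frac1{2K},\qquad f(x^k)\ge\frac1{6K^2}.$$

The feasible point $(\mathbf 1/N,0)$ shows that $f^*\le2/N^2<f(x^k)$. Both assertions now follow from the choice of $K$. □

### 5.2 The penalty function

The next construction combines three devices.

1. The iterates stay on a narrow ridge of the objective, where the error has order $\varepsilon$ but the predicted decrease has order $\varepsilon^{3/2}$.
2. The curvature of one constraint makes the line search stop at a step length of order $\varepsilon^{3/2}$. This is the effect described by Maratos [Mar78], here occurring in the global phase.
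3. Short steps alone would soon leave the ridge. An occasional unit step in a fresh coordinate returns the iterate to it.

Prescribing the iterates and then interpolating is a technique used in [CGT10]. Nearly singular Hessians are used to mislead Newton's method in [JaT16].

**Theorem 5.2** (The penalty function can need $\varepsilon^{-2}$ iterations). *Fix $r>0$, $\beta\in(0,1)$ and $\eta\in(0,1/2]$. For every sufficiently small $\varepsilon$, there are a convex program with one quadratic constraint over a box and a point $x^0$ with the following property. Under either line search rule with $\theta=f_r$, the iterates are feasible and*

$$f(x^k)-f^*>\varepsilon,\qquad k\le c\,\varepsilon^{-2}.$$

*Proof.* Let $N$ be a large integer. The set $X\subset\Re^{N+4}$ consists of the points

$$x=(U/N,\ \xi/\sqrt N,\ Q/N,\ b,\ s),$$

$$U\in[-3N,N],\qquad\xi\in[0,1]^N,\qquad Q\in[-3N,0],\qquad b,s\in[-1,1].$$

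Its diameter is less than $6$. We describe points and directions by $(U,\xi,Q,b,s)$, since (2) is invariant under this scaling. Bounds on norms of derivatives refer to $x$.

*The ridge.* Fix a $C^\infty$ function $S$ with $S(0)=0$ whose derivative is nondecreasing, takes values in $[0,1]$, is constant on each side of $[0,1]$, and satisfies $S'(\sigma)=\sigma$ on $[\frac1{10},\frac15]$. Define

$$\sigma:=U+\tfrac65\sum_{i=1}^N\xi_i^3,\qquad\Phi:=U+S(\sigma).$$

The function $\Phi$ is convex on $X$. The first three derivatives of $\sigma$ have norms $O(N)$, $O(N)$ and $O(N^{3/2})$ on $X$. Hence those of $\Phi$ have norms $O(N^3)$. There is thus an absolute constant $c_0\in(0,1]$ such that, with

$$\rho:=c_0N^{-3},$$

the first three derivatives of $\rho\Phi$ have norms at most $1$ on $X$.

*The intended iterates.* Let $t$ be the smallest power of $\beta$ such that

$$r(1-\beta)t>3\rho.\tag{12}$$

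Then $t\le CN^{-3}$, and $t\le1/12$ for large $N$. Put $J:=\lfloor1/(12t)\rfloor$. Start from

$$(U,\xi,Q,b,s)=(\tfrac15,0,0,t/2,0).$$

We prescribe $N$ cycles, each consisting of $J$ short steps followed by one unit step. Write $a:=1+\sigma$ for the value at the current point. Every direction has

$$d_U=-a,\qquad d_Q=-1,\qquad d_s=0.$$

The other components and the step lengths are as follows.

* In a short step, $\ell=t$, $d_\xi=0$ and $d_b=-\operatorname{sign}b$.
* In the unit step of cycle $j$, $\ell=1$, $d_\xi=e_j$ and $d_b=0$.

A short step multiplies $a$ by $1-t$ and replaces $b$ by $-b$. A unit step moves $\xi_j$ from $0$ to $1$, and changes $\sigma$ to $\sigma-a+\frac65=\frac15$. Since $(1-t)^J\ge11/12$, all the points $x^0,\dots,x^K$, where $K:=N(J+1)$, satisfy

$$\tfrac1{10}\le\sigma\le\tfrac15,\qquad\xi\in\{0,1\}^N,\qquad|b|=t/2,\qquad s=0,\qquad U\ge-\tfrac65N.\tag{13}$$

The values $Q_k$ are strictly decreasing and at least $-\frac{13}{12}N$. These points and all the targets $x^k+d^k$ lie in $X$.

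*The problem.* Choose $C^\infty$ functions $\hat\xi(Q)$ and $\hat b(Q)$ that are constant near each $Q_k$, $k<K$, and there equal the $\xi$- and $b$-components of $x^k+d^k$. Put

$$W:=\tfrac12\|\xi-\hat\xi(Q)\|^2+\tfrac12(b-\hat b(Q))^2+\tfrac12s^2,\qquad R:=\mu\,(e^Q+\mu'W).$$

On $X$, the Hessian of $W$ is a positive semidefinite matrix plus a bounded term in the $(Q,Q)$ entry. Therefore $R$ is convex on $X$ for a sufficiently small $\mu'>0$.

Next choose $\mu>0$ so small that, on $X$, the first three derivatives of $R$ have norms at most $1$, and both $|R|$ and its slopes along all the directions $d^k$ are at most $1/100$ in absolute value. Define

$$f:=\rho\,(\Phi+R),\qquad g:=b^2-t^2/4-s.$$

The standing conditions hold; any point with $b=0$ and $s=1$ is a Slater point. By (13), $g(x^k)=0$ for $k\le K$.

*The multiplier estimate.* Let $k<K$. At $x^k$, the derivative of $f$ with respect to $s$ is zero, and the derivative with respect to $b$ is a positive multiple of $-d_b$. Without its linearized constraint, (3) separates over the coordinates. It then has a solution $w$ with $w_s=0$ and $b(w_b-b)\le0$, because $b\,d_b\le0$.

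This point satisfies the linearized constraint $2b(w_b-b)-w_s\le0$, so it solves (3). Stationarity in the interior variable $w_s$ forces the multiplier to vanish. Hence $P(x^k)=\{0\}$.

*The direction.* Let $d$ be the prescribed direction, and take derivatives in the variables $(U,\xi,Q,b,s)$. Only a coordinate of $\xi$ that is zero can move. Hence $\nabla\sigma^{\mathrm T}d=-a$ and $\nabla^2\sigma\,d=0$. Since $S'=\sigma$ and $S''=1$ at $x^k$,

$$\nabla\Phi+\nabla^2\Phi\,d=e_U+(\sigma-a)\nabla\sigma=e_U-\nabla\sigma.$$

This vector vanishes except in the coordinates with $\xi_i=1$. There it is negative, and the target is at its upper bound. By construction, $\nabla R+\nabla^2R\,d=0$. Thus $x^k+d$ minimizes the Taylor model of $f$ over $X$.

The minimizer is unique. Indeed, $\nabla^2R$ is positive definite in $(\xi,Q,b,s)$ at $x^k$, and $\partial^2\Phi/\partial U^2=1$, so $\nabla^2f(x^k)$ is positive definite. Since $b\,d_b\le0$, the minimizer satisfies the linearized constraint. It is therefore the solution to (2), and stationarity in $s$ gives $\lambda^k=0$.

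*The step length.* Put $\chi(\ell):=f(x^k+\ell d)/\rho$. We have $1.1\le a\le1.2$ and $v(x^k)=0$, so

$$0<\Delta_k/\rho=-\chi'(0)\le a^2+0.01\le1.45.\tag{14}$$

In a short step, the slope of $\Phi$ is $-a[1+S'(\sigma-\ell a)]$, so $-3\le\chi'\le-1$ on $[0,1]$. Also $g(x^k+\ell d)=\ell(\ell-t)$, and hence

$$f_r(x^k+\ell d)=\rho\chi(\ell)+r\ell\max\{0,\ell-t\}.$$

This function is strictly decreasing on $[0,t]$. By (12) it is strictly increasing on $[t,1]$, so the exact rule returns $t$.

For $\ell\ge t/\beta$, the penalty term is at least $r\ell t(1-\beta)>3\rho\ell$, so the Armijo test fails. At $\ell=t$, the decrease is at least $\rho t$, and the test succeeds by (14) and $\eta\le1/2$. So the Armijo rule also returns $t$.

In a unit step, $g$ vanishes along the whole segment. The slope of $\Phi$ at $\ell=1$ is

$$-a+\tfrac15\big(\tfrac{18}5-a\big)\le-0.6.$$

Thus $\chi'(1)<0$, and by convexity the exact rule returns $1$. The decrease in $\Phi$ is

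$$a-[S(\tfrac15)-S(\sigma)]\ge1.08,$$

so $\chi(0)-\chi(1)\ge1$. By (14), the Armijo rule accepts the unit step.

*The count.* We have shown that the algorithm generates $x^0,\dots,x^K$. By (13), $\Phi\ge-\frac65N$ at these points. The feasible point $(U,\xi,Q,b,s)=(-3N,0,0,0,0)$ has $\Phi\le-3N$. Consequently,

$$f(x^k)-f^*>\rho N=c_0N^{-2},\qquad k\le K,$$

while $K\ge N/(12t)\ge cN^4$. Taking $N:=\lfloor\sqrt{c_0/\varepsilon}\rfloor$ completes the proof. □

## 6 Observations and final remarks

The bound of Theorem 4.2 can also be reached without a line search. Let $\alpha=\infty$, $\ell_k=2/(k+2)$ and $\theta=\psi^+_{\infty,r}$. Proposition 3.1 gives

$$(k+1)(k+2)\,\theta(x^{k+1})\le k(k+1)\,\theta(x^k)+4C,$$

and hence $\theta(x^k)\le4C/(k+1)$ for $k\ge1$. This iteration does not involve $r$ at all. Theorem 5.1 shows that its order is optimal too.

The problems in Section 5 depend on $\varepsilon$, and their dimensions grow like $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$. The two merit functions are nevertheless separated in a fixed dimension. If we delete $\xi$ from the proof of Theorem 5.2 and keep only the first $J$ short steps, we obtain problems in $\Re^4$ on which the penalty function needs $c\,\varepsilon^{-3/2}$ iterations. The gap function needs at most $C/\varepsilon$ on the same problems.

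We have counted iterations. A trial value of the gap function costs one solution of (3), whereas a trial value of $f_r$ costs only function evaluations. By the proof of Theorem 4.2, the Armijo rule in the gap function makes $O(1+\log(1/\varepsilon))$ trials per iteration. The separation therefore persists if all subproblems are counted.

Two questions remain open. For non-quadratic constraints, we have only placed the exponent of the penalty function between $2$ and $11/5$. Also, Theorem 5.2 concerns monotone searches along the uncorrected direction. It does not cover second-order corrections, nonmonotone searches, or the filter methods mentioned at the end of [Pat00]. Theorem 5.1 applies to the last two as long as they only select step lengths, and it would be of interest to know whether they attain its bound.
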